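\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\D}{\mathbb D}
\newcommand{\pt}{\partial_t}
\newcommand{\px}{\partial_x}
\newcommand{\cL}{\mathcal L}
\newcommand{\cE}{\mathcal E}
\DeclareMathOperator{\TV}{Tot.Var.}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}

\title{Small amplitude cannot replace small total variation in the boundary control of general linearly degenerate conservation laws}
\author{Claude}
\date{Autonomous unpublished manuscript}

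\begin{document}
\maketitle

\begin{abstract}
Li and Yu proved the exact boundary controllability of linearly degenerate systems of conservation laws with nonzero speeds, for states of small amplitude and small total variation. We give two strictly hyperbolic examples, with strictly convex entropies, that limit any weakening of this assumption. For an $8\times8$ system with an analytic boundary condition, we construct final states of bounded total variation and arbitrarily small amplitude that no BV solution reaches from rest by one-sided control, in any time, as long as the state at the uncontrolled end stays in a fixed neighborhood of the equilibrium. Two-sided controls of small amplitude do reach these states. For a $4\times4$ system we find the threshold for two-sided control by bounded solutions: for small data with modulus of continuity $s|\log s|^\gamma$, controllability holds in the time of Li and Yu if $\gamma\le1$, and fails in every time if $\gamma>1$. In particular it fails in every H\"older class of exponent less than one.
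\end{abstract}

\section{Introduction}
This paper concerns the states that can be joined by boundary controls for a system of conservation laws
\begin{equation}\label{e:sys}
\pt H(u)+\px G(u)=0,\qquad (t,x)\in\D:=(0,T)\times(0,L),
\end{equation}
where $u\in\R^n$ and $H,G$ are smooth on an open set containing the origin. When all fields are linearly degenerate, Li and Yu \cite{LY} showed that any two states of small amplitude and small total variation can be joined. Contact discontinuities neither steepen nor dissipate, and they can be followed forward, backward or sideways. One may therefore suspect that the smallness of the variation is only a requirement of the front tracking method. We show that it is not.

\subsection{Assumptions and definitions}
The hypotheses of \cite{LY} are the following, on a small ball $B_r(0)$.

\textbf{(H1)--(H2)} $DH$ is invertible, and $(DH)^{-1}DG$ has real eigenvalues $\lambda_1\le\dots\le\lambda_n$ of constant multiplicity and a basis of right eigenvectors $r_1,\dots,r_n$.

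\textbf{(H3)} $\lambda_m<-c<0<c<\lambda_{m+1}$ for some index $m$ and some constant $c$.

\textbf{(H4)} $D\lambda_i\cdot r_i\equiv0$ for every $i$.

\textbf{(H5)} There is a convex entropy.

Put $\bar m=n-m$. The boundary conditions are
\begin{equation}\label{e:bc}
x=0:\ b_1(u)=g_1(t)\in\R^{\bar m},\qquad x=L:\ b_2(u)=g_2(t)\in\R^m.
\end{equation}

\textbf{(H6)} The matrices $[Db_1\,r_{m+1}|\cdots|Db_1\,r_n]$ and $[Db_2\,r_1|\cdots|Db_2\,r_m]$ are invertible.

For one-sided control, where $g_1$ is given and $g_2$ is the control, one also assumes
\begin{equation}\label{e:rank}
\bar m\le m,\qquad \rank\,[Db_1\,r_1|\cdots|Db_1\,r_m]=\bar m.
\end{equation}

\begin{definition}
A \emph{bounded weak solution} is a distributional solution of \eqref{e:sys} with values in a compact subset of the domain of $H$ and $G$. Its initial and final states are understood as limits in $L^1(0,L)$. It is an \emph{entropy solution} if it satisfies the entropy inequality. It is a \emph{BV solution} if it belongs to $BV(\D)$; no bound is placed on its variation.
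\end{definition}

The solutions of \cite{LY} are BV entropy solutions with values in $B_r(0)$. Our negative results do not use the entropy inequality.

\subsection{Earlier work and main results}
Assume (H1)--(H6), and let all data have small amplitude and small total variation. Theorem 1.2 of \cite{LY} gives two-sided exact controllability when
\begin{equation}\label{e:time}
T>L\max\{|\lambda_m(0)|^{-1},\lambda_{m+1}(0)^{-1}\}.
\end{equation}
With a sum in place of the maximum, Theorem 1.3 there gives one-sided controllability under \eqref{e:rank}, and Theorem 1.4 gives two-sided controllability with fewer controls under the analogous condition at $x=L$. These results extend the $C^1$ theory of Li and Rao \cite{Li}. Hypothesis (H4) cannot be dropped, by the example of Bressan and Coclite \cite{BC}. Zhuo, Liu and Huang \cite[Theorem 2.8]{ZLH} recently showed that it is necessary for exact transfer between small BV states, among strictly hyperbolic systems with nonzero speeds whose fields are genuinely nonlinear or linearly degenerate. All these works assume small variation.

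More is known about the role of this assumption in the Cauchy problem. Joly, M\'etivier and Rauch \cite{JMR} used resonance to amplify periodic data of small amplitude and bounded variation by arbitrarily large factors. Their solutions remain small, and the growth of their $L^2$ norm excludes a strictly convex entropy. Young \cite{Y} constructed exact unstable solutions of linearly degenerate systems, and Jenssen \cite{J} obtained blow-up from large data. Glass \cite{G} proved existence and propagation of small $p$-variation, $p\le3/2$, for $2\times2$ systems with monotone fields, and noted that this statement does not extend to $n\ge3$. Growth of the variation over long times through repeated boundary reflections appears in \cite[Section 8]{FB}.

For linear wave equations, the log-Lipschitz condition on the coefficients is a known borderline for well-posedness \cite{CL} and for observability \cite{CZ,FZ}. A threshold on the variation of the coefficient governs dispersive estimates \cite{BIZ}. These examples lie outside the present setting: those of \cite{CL} rest on growth of the energy, and a stationary coefficient amounts to a zero characteristic speed.

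Our first system describes sound in two moving media, together with two transport equations. The unknowns are $(z_k,p_k,q_k,v_k)$, $k=1,2$, with $Z_k:=1+z_k>0$:
\begin{equation}\label{e:A}
\begin{aligned}
(\pt-k\px)z_k&=0,& (\pt-k\px)(p_k/Z_k)&=3k\,\px q_k,\\
(\pt+(2k-1)\px)v_k&=0,&\qquad (\pt-k\px)(Z_kq_k)&=3k\,\px p_k.
\end{aligned}
\end{equation}
Its speeds are $-8,-4,-2,-1,1,2,3,4$. The times required in \cite{LY} are thus $T>L$ for two-sided control and $T>2L$ for one-sided control.

\begin{theorem}[\bf One-sided boundary control]\label{t:one}
There are $r,M>0$ and analytic maps $b_1,b_2:B_r(0)\to\R^4$, vanishing at $0$, with which system \eqref{e:A} satisfies (H1)--(H6) and \eqref{e:rank}, and such that the following holds. For every large integer $N$ there is a step function $u^N$ on $(0,L)$ with
\begin{equation}\label{e:target}
\|u^N\|_\infty\le M/N,\qquad \TV(u^N)\le M,
\end{equation}
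and with these two properties.
\begin{enumerate}
\item[(a)] If $T\ge L/4$, no BV solution on $\D$ has the final state $u^N$ and satisfies
\begin{equation}\label{e:wall}
u(t,0+)\in B_r(0),\quad b_1(u(t,0+))=0\qquad\text{for a.e. }t,
\end{equation}
whatever its initial state and its values at $x=L$. For the initial state $0$ this holds for every $T>0$.
\item[(b)] If $T\ge L$ and both ends are controlled, a piecewise constant entropy solution joins $0$ to $u^N$, with $\|u\|_\infty\le M/N$ and $\TV(u(t,\cdot))\le M$ for all $t$.
\end{enumerate}
\end{theorem}

\begin{corollary}[\bf Two-sided boundary control with fewer controls]\label{c:less}
There is a system with $m=5$ and $\bar m=4$ that satisfies the structural hypotheses of \cite[Theorem 1.4]{LY} on a ball $B_r(0)$ and has the following property. When the prescribed part of the boundary data is zero, certain step functions satisfying \eqref{e:target}, with $N\to\infty$, are not reached from $0$ in any time by a BV solution with values in $B_r(0)$.
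\end{corollary}

Our second system has the unknowns $z_1,z_2\in\R$ and $w\in\R^2$:
\begin{equation}\label{e:B}
\begin{gathered}
(\pt+\px)z_1=0,\qquad(\pt-\px)z_2=0,\qquad (\pt-\px)(Pw)+(\pt+\px)(Qw)=0,\\
P=\diag(1,2)+z_2B,\qquad Q=\diag(2,1)+z_1B,\qquad B=\begin{pmatrix}1&1\\1&1\end{pmatrix}.
\end{gathered}
\end{equation}
Its speeds at the origin are $\pm1$ and $\pm1/3$, so \eqref{e:time} reads $T>3L$. For $\gamma\ge0$ set
\[
\|v\|_{LL^\gamma}=\|v\|_\infty+\sup_{x\ne x'}\frac{|v(x)-v(x')|}{|x-x'|\,\big(1+\log^+|x-x'|^{-1}\big)^\gamma}.
\]

\begin{theorem}[\bf Two-sided boundary control]\label{t:two}
System \eqref{e:B} satisfies (H1)--(H5) near the origin.
\begin{enumerate}
\item[(a)] Let $\gamma>1$ and $\delta>0$. There is $\bar u$ with $\|\bar u\|_{LL^\gamma}\le\delta$ such that, for every $T>0$, no bounded weak solution on $\D$ has the initial state $\bar u$, and none has the final state $\bar u(L-\cdot)$.
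\item[(b)] Let $\gamma\le1$ and $T>3L$. If $\delta:=\|\bar u\|_{LL^\gamma}+\|u_1\|_{LL^\gamma}$ is small enough, a continuous entropy solution on $\D$ joins $\bar u$ to $u_1$, with $\|u\|_\infty\le C(T,L)\delta$.
\end{enumerate}
\end{theorem}

\begin{remark}
If $\varphi(s)=o(s)$ as $s\to0$, then \eqref{e:target} implies that the $\varphi$-variation $\sup\sum\varphi(|u^N(x_{i+1})-u^N(x_i)|)$ tends to zero. Hence no such variation can replace the total variation in Theorems 1.3 and 1.4 of \cite{LY}. The $LL^\gamma$ norm controls each H\"older norm of exponent less than one and each $p$-variation with $p>1$. So none of these can replace it in Theorem 1.2 of \cite{LY}.

These results concern particular systems. We do not decide whether the two-sided theorem holds for all systems under small amplitude and bounded variation, and we do not claim that our dimensions are minimal.
\end{remark}

\subsection{Ideas of the proofs and plan of the paper}
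Theorem \ref{t:one} rests on an exact solution. We build a layered medium whose $j$-th block has contrast of order $1/j$ and carries a standing wave of size $1/j$, in the manner of the bound states of von Neumann and Wigner \cite{NW}. The blocks with $j$ comparable to $N$ have amplitude $O(1/N)$ and variation $O(1)$. When two staggered copies of this pattern flow into the boundary, all the boundary values lie on a single analytic surface, which we take as the boundary condition. Backward in time, the boundary then rebuilds the entire pattern from a piece of its tail, including the blocks of size independent of $N$.

For Theorem \ref{t:two}, a wave packet in $w$ is reflected again and again by oscillations of $z_1$ and $z_2$, through the three-wave resonance of \cite{MR}. Each reflection doubles its frequency and conserves its energy. An ordinary reflection also halves its length, and a cascade of these would call for very steep coefficients. The key is a second kind of reflection, which doubles the frequency and \emph{doubles} the length. Mixing the two, we reach frequency $2^j$ at length $j^{-1-\varepsilon}$. The energy still concentrates at a point in finite time, while the coefficients stay almost log-Lipschitz.

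Section \ref{s:special} constructs these special solutions, and Section \ref{s:control} proves the results above.

\section{Special solutions}\label{s:special}
The letter $C$ denotes constants that may change from line to line.

\subsection{Preliminaries}\label{s:prelim}
For the $k$-th medium in \eqref{e:A} we use
\[
y=t+x/k,\qquad\tau=3t,\qquad \alpha_k=p_k+Z_kq_k,\qquad\beta_k=p_k-Z_kq_k.
\]
Omitting the index, the equations become
\begin{equation}\label{e:ac}
Z=Z(y),\qquad\partial_\tau(p/Z)=\partial_yq,\qquad\partial_\tau(Zq)=\partial_yp.
\end{equation}
Where $Z$ is constant, $\alpha$ is a function of $\tau+y$ and $\beta$ is a function of $\tau-y$. Across a jump of $Z$, the Rankine--Hugoniot conditions say that $p$ and $q$ are continuous. The speeds of $z_k,\alpha_k,\beta_k,v_k$ are $-k,-4k,2k,2k-1$. They are constant and distinct, which gives (H1)--(H4). The function $\sum_k(z_k^2+p_k^2/Z_k+Z_kq_k^2+v_k^2)$ is an entropy, because
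\[
\partial_\tau(p^2/Z+Zq^2)=2\partial_y(pq).
\]
This identity also holds for piecewise constant weak solutions.

For \eqref{e:B} we use $\xi=t-x$ and $\eta=t+x$. Then $z_1=z_1(\xi)$, $z_2=z_2(\eta)$, and the last equation is
\[
\cL w:=P\,\partial_\xi w+Q\,\partial_\eta w=0.
\]
The speeds are $\pm1$ and the eigenvalues of $(P+Q)^{-1}(Q-P)$. The latter depend only on $z$, and their eigenvectors have no $z$-component. So (H1)--(H4) hold near $0$. Since $\partial_\xi P=\partial_\eta Q=0$, we have
\begin{equation}\label{e:energy}
\partial_\xi(w\cdot Pw)+\partial_\eta(w\cdot Qw)=2w\cdot\cL w,
\end{equation}
and $z_1^2+z_2^2+w\cdot(P+Q)w$ is an entropy.

Both entropies have a nondegenerate minimum at $0$. They are therefore strictly convex near $0$, as functions of $u$ or of $H(u)$.

\subsection{A standing wave and its boundary condition}
Let $\chi$ be the $6$-periodic function equal to $1,0,-1$ on $(0,2),(2,4),(4,6)$, respectively. It satisfies
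\begin{equation}\label{e:chi}
\chi(s-2)+\chi(s)+\chi(s+2)=0.
\end{equation}
For real $j\ne0,-1$ put
\[
c=\frac1j,\qquad c'=\frac1{j+1},\qquad a=\frac{c+2c'}3,\qquad a'=\frac{2c+c'}3.
\]
The \emph{block} $j$ is the strip $3j<y<3j+3$, $\tau\in\R$. In it we use the coordinates $\hat y=y-3j$, $\hat\tau=\tau-9j$ and $s_\pm=\hat\tau\pm\hat y$, and we define
\begin{equation}\label{e:block}
\begin{array}{c|c|c|c}
 &z&\alpha&\beta\\ \hline
0<\hat y<1&-\frac23c'&a\chi(s_+)&-a\chi(s_-)\\[2pt]
1<\hat y<2&0&-a\chi(s_+-2)-a'\chi(s_++2)&a\chi(s_-+2)+a'\chi(s_--2)\\[2pt]
2<\hat y<3&\frac23c&a'\chi(s_+)&-a'\chi(s_-)
\end{array}
\end{equation}
For $k=1$ we use the blocks $j=1,2,3,\dots$, and for $k=2$ the blocks $j=\frac32,\frac52,\dots$. With $v_1=v_2=0$, this defines a piecewise constant function $u^*$ for $t>6$, $x>0$.

\begin{lemma}\label{l:exact}
The function $u^*$ is an entropy solution of \eqref{e:A}, and $|u^*(t,x)|\le C/t$. The jumps of its $k$-th group of components lie on lines where $y$, $\tau+y$ or $\tau-y$ belongs to $\frac12\mathbb Z$.
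\end{lemma}
\begin{proof}
Only the continuity of $p$ and $q$ at the interfaces needs checking. In the three layers, $Z$ equals $a/c$, $1$ and $a'/c'$. Write $\chi_l=\chi(\hat\tau+l)$. We use $2p=\alpha+\beta$, $2q=(\alpha-\beta)/Z$, the relations $2a'-a=c$ and $2a-a'=c'$, and \eqref{e:chi}. The result is
\[
(2p,2q)=\begin{cases}
(0,\ 2c\chi_0)&\text{at }\hat y=0+,\\
\big(a(\chi_1-\chi_{-1}),\ c(\chi_1+\chi_{-1})\big)&\text{at }\hat y=1\pm,\\
\big(a'(\chi_2-\chi_{-2}),\ c'(\chi_2+\chi_{-2})\big)&\text{at }\hat y=2\pm,\\
(0,\ 2c'\chi_3)&\text{at }\hat y=3-.
\end{cases}
\]
In the next block $c$ is replaced by $c'$ and $\hat\tau$ by $\hat\tau-9$. Since $\chi_{-9}=\chi_3$, consecutive blocks match.
\end{proof}

\begin{lemma}\label{l:wall}
There is an analytic map, defined near $0\in\R^2$,
\begin{equation}\label{e:Phi}
\Phi(\beta_1,\beta_2)=\big(\tfrac23\beta_1,\ \tfrac23\beta_2,\ -\beta_1-\beta_2,\ -\beta_1-\beta_2\big)+O(|\beta|^2),
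\end{equation}
such that $u^*(t,0+)$ satisfies $(z_1,z_2,\alpha_1,\alpha_2)=\Phi(\beta_1,\beta_2)$ for a.e.\ large $t$.
\end{lemma}
\begin{proof}
Step 1. On $x=0$ we have $\hat y=t-3j$, $s_+=4\hat y$ and $s_-=2\hat y$. Let $U_i(j)$ be the value of $(z,\alpha,\beta)$ there for $i/2<\hat y<(i+1)/2$. From \eqref{e:block},
\begin{align*}
U_0&=(-\tfrac23c',a,-a),& U_1&=(-\tfrac23c',0,-a),& U_2&=(0,-a',a'-a),\\
U_5&=(\tfrac23c,-a',a'),& U_4&=(\tfrac23c,0,a'),& U_3&=(0,a,a'-a).
\end{align*}
We regard these as rational functions of $j$. The substitution $j\mapsto-j-1$ sends $(c,c',a,a')$ to $(-c',-c,-a',-a)$. Hence $U_{5-i}(j)=U_i(-j-1)$.

Let $j\in\frac12\mathbb Z$ be large, $i\in\{0,1,2\}$ and $i/2<t-3j<(i+1)/2$. One medium has the boundary value $U_i(j)$, and the other has $U_{i+3}(j-\frac12)=U_{2-i}(-j-\frac12)$. Define three curves in $\R^6$ by
\[
\Gamma_i(\theta)=\big(U_i(1/\theta),\ U_{2-i}(-1/\theta-\tfrac12)\big),\qquad i=0,1,2.
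\]
They extend analytically to $\theta=0$, where they vanish. The boundary value of $(z_1,\alpha_1,\beta_1;z_2,\alpha_2,\beta_2)$ is $\Gamma_i(1/j)$ if $j$ is an integer, and $\Gamma_{2-i}(-1/(j+\frac12))$ otherwise.

Step 2. The tangents at the origin are
\begin{align*}
\Gamma_0'(0)&=(-\tfrac23,1,-1;\ 0,1,0),\\
\Gamma_2'(0)&=(0,-1,0;\ \tfrac23,-1,1),\\
\Gamma_1'(0)&=(-\tfrac23,0,-1;\ \tfrac23,0,1)=\Gamma_0'(0)+\Gamma_2'(0).
\end{align*}
Thus $\Gamma_1-\Gamma_0-\Gamma_2=\theta^2R(\theta)$ with $R$ analytic. The surface
\[
S(\theta_1,\theta_2)=\Gamma_0(\theta_1)+\Gamma_2(\theta_2)+\theta_1\theta_2R(\theta_1)
\]
contains the three curves, as $S(\theta,0)$, $S(\theta,\theta)$ and $S(0,\theta)$. On it, $(\beta_1,\beta_2)=(-\theta_1,\theta_2)+O(|\theta|^2)$. By the inverse function theorem it is an analytic graph over $(\beta_1,\beta_2)$ near $0$. The tangents above give \eqref{e:Phi}.
\end{proof}

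We now set
\begin{equation}\label{e:b}
b_1(u)=(z_1,z_2,\alpha_1-v_1,\alpha_2-v_2)-\Phi(\beta_1,\beta_2),\qquad b_2(u)=(z_1,z_2,\alpha_1,\alpha_2).
\end{equation}
At the origin, the directions of $z,\alpha$ are the eigenvectors with negative speed, and those of $\beta,v$ are the eigenvectors with positive speed. The derivatives of $b_1$ and $b_2$ with respect to $(z,\alpha)$ are the identity. By \eqref{e:Phi}, the derivative of $b_1$ with respect to $(\beta,v)$ at $0$ is triangular and invertible. Hence (H6) and \eqref{e:rank} hold near $0$.

\subsection{Backward uniqueness}
\begin{proposition}\label{p:uniq}
Let $r_0>0$ be small enough. Choose $t_0>6$ so that $|u^*|<r_0$ and $b_1(u^*(t,0+))=0$ for $t>t_0$. Let $N>t_0$, and let $u$ be a BV solution of \eqref{e:A} on
\[
\Delta=\{t_0<t<N,\ 0<x<4t\}.
\]
Assume that $u=u^*$ at $t=N$, and that $|u(t,0+)|<r_0$ and $b_1(u(t,0+))=0$ for a.e.\ $t$. Then $u=u^*$ on $\Delta$.
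\end{proposition}
\begin{proof}
Step 1. Followed forward in time, a characteristic of positive speed leaves $\Delta$ through $t=N$. One of negative speed leaves through $t=N$ or $x=0$. Hence $v_k=0$, and $z_k$ is a function of $y$, locally of bounded variation, with $|z_k|\le r_0$.

Let $t_1\in[t_0,N]$ be the least time such that $u=u^*$ on $\Delta\cap\{t>t_1\}$, and suppose that $t_1>t_0$. Put $\Delta_h=\Delta\cap\{t_1-h<t<t_1\}$ with $h$ small. The map $H$ is injective and $H(u)$ cannot jump across a line $t=\text{const}$. So $u(t_1-,\cdot)=u^*(t_1,\cdot)$. In particular $z_k=z_k^*$ in the part of $\Delta_h$ where $x>k(t_1-t)$.

The pair $(p_k^*,q_k^*)$ jumps only on a locally finite family of lines of speeds $-4k$ and $2k$. For small $h$ it is therefore constant in the part of $\Delta_h$ where $x<4k(t_1-t)$. Constants solve \eqref{e:ac} for every $Z(y)$, and the two open parts just described cover $\Delta_h$. Hence $(p_k^*,q_k^*)$ solves \eqref{e:ac} in $\Delta_h$ with the coefficient $Z_k$ of $u$. So does the difference $(\tilde p_k,\tilde q_k)=(p_k-p_k^*,q_k-q_k^*)$.

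Step 2. Put
\[
\tilde\alpha_k=\tilde p_k+Z_k\tilde q_k,\qquad\tilde\beta_k=\tilde p_k-Z_k\tilde q_k,\qquad E=\max_k\|\tilde q_k\|_{L^\infty(\Delta_h)}.
\]
Mollification in $\tau$ commutes with \eqref{e:ac} and makes $\tilde p,\tilde q$ locally Lipschitz. The mollified functions satisfy
\[
(\partial_y-\partial_\tau)\tilde\alpha=\tilde q\,Z',\qquad(\partial_y+\partial_\tau)\tilde\beta=-\tilde q\,Z'.
\]
In the limit, both left sides are measures bounded by $E\,|dZ(y)|\,d\tau$. Along a characteristic in $\Delta_h$, the variable $y$ ranges over an interval of length at most $3h$. Each jump of $Z$ is at most $2r_0$, so for small $h$ the variation of $Z$ on every such interval is at most $3r_0$. Thus $\tilde\alpha_k$ and $\tilde\beta_k$ vary by at most $3r_0E$ along almost every characteristic of their own family. Since they are BV functions, their limits along almost all these lines are their boundary traces.

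The characteristics of $\tilde\beta_k$ reach $t=t_1$, where $\tilde\beta_k=0$. Hence $|\tilde\beta_k|\le3r_0E$.

Step 3. On $x=0$, both solutions satisfy $(z,\alpha)=\Phi(\beta)$. With $\tilde z=z-z^*$ we have
\[
\alpha_k-\alpha_k^*=\tilde\alpha_k+q_k^*\tilde z_k,\qquad\beta_k-\beta_k^*=\tilde\beta_k-q_k^*\tilde z_k.
\]
Since $\Phi$ is Lipschitz and $|q^*_k|<r_0$, it follows that $|\tilde z|+|\tilde\alpha|\le C|\tilde\beta|$ on $x=0$, with $C$ independent of the small number $r_0$. The characteristics of $\tilde\alpha_k$ reach $t=t_1$ or $x=0$. So $|\tilde\alpha|\le Cr_0E$ in $\Delta_h$, and therefore $E\le Cr_0E$.

For small $r_0$ this forces $E=0$. Then $\tilde\alpha=\tilde\beta=0$ in $\Delta_h$, and $\tilde z=0$ on $x=0$ and hence in $\Delta_h$. This contradicts the choice of $t_1$.
\end{proof}

\subsection{Doubling the frequency of a wave packet}
We turn to \eqref{e:B}. Let $e_1,e_2$ be the standard basis of $\mathbb C^2$, let $\sigma_1$ be the matrix exchanging them, and let $\sigma_3=\diag(1,-1)$. The next lemma is an instance of the composite pulses of magnetic resonance \cite{Lev}. We include a proof.

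\begin{lemma}\label{l:pulse}
For every integer $\nu\ge1$ there is a real $\kappa\in C_c^\infty(-1,1)$ such that the propagator $U(\omega)$ of
\[
V'=-i(\omega\sigma_3+\kappa(s)\sigma_1)V
\]
from $s=-1$ to $s=1$ satisfies $U(\omega)=\pm i\sigma_1+O(|\omega|^\nu)$ for all $\omega\in\R$, with a fixed sign.
\end{lemma}
\begin{proof}
We allow arbitrary intervals and rescale at the end. Concatenating functions $\kappa$ multiplies their propagators. A dilation replaces $U(\omega)$ by $U(\lambda\omega)$, for any $\lambda>0$. Changing the sign of $\kappa$ replaces $U$ by $\sigma_3U\sigma_3$. Since $U$ is unitary, only small $\omega$ matter.

For $\nu=1$ take $\int\kappa=\pi/2$. Suppose that $U(\omega)=\pm i\sigma_1(I+\omega^\nu X+O(\omega^{\nu+1}))$. The matrix $X$ is traceless because $\det U=1$. The product $U(\omega)U(2^{1/\nu}\omega)U(\omega)$ has the same form, with $2X+2\sigma_1X\sigma_1$ in place of $X$. We may therefore assume that $X$ is a multiple of $\sigma_1$. Now form this product again, changing the sign of $\kappa$ in the middle factor. Then $X$ is replaced by $X-2X+X=0$, which completes the induction.
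\end{proof}

Fix a nonzero, real, even $\psi\in C_c^\infty(-1,1)$, and put
\[
\phi_1=2\xi-\eta=t-3x,\qquad\phi_2=\xi-2\eta=-t-3x,\qquad\Sigma=\{|x|\le|t|/3+2\}.
\]
Where $z=0$, any function of $\phi_k$ times $e_k$ solves $\cL w=0$. On $\Sigma$ we have
\begin{equation}\label{e:Sigma}
\tfrac23|t|-2\le|\xi|,|\eta|\le\tfrac43|t|+2,
\end{equation}
and $\xi,\eta$ have the sign of $t$ when $|t|>3$.

\begin{proposition}\label{p:step}
For every $\nu\ge1$ there is $C$ with the following property. Let $K\ge6$, $N\ge K^C$ and $\rho\in\{2,\frac12\}$. Then there are real functions $z_1(\xi),z_2(\eta)$ in $C_c^\infty(-14,14)$ and a smooth $w:\R^2\to\mathbb C^2$, supported in $\Sigma$, such that
\begin{gather}
|z_k|\le N^{-1/2},\qquad|z_k'|\le CK,\qquad\int_\R\|\cL w(t,\cdot)\|_{L^2}\,dt\le CK^{-\nu},\label{e:step}\\
w=\begin{cases}\psi(\phi_1)e^{iN\phi_1}e_1,&t\le-24,\\ \pm i\sqrt\rho\,\psi(\rho\phi_2)e^{2iN\phi_2}e_2,&t\ge24.\end{cases}\label{e:inout}
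\end{gather}
\end{proposition}
\begin{proof}
The envelope $A=(A_1,A_2)$ of $w$ will approximately solve $\cE_hA=0$, where
\[
\cE_hA=\big((\partial_\xi+2\partial_\eta)A_1+ihA_2,\ (2\partial_\xi+\partial_\eta)A_2+i\bar hA_1\big).
\]

Step 1. We first use a coupling in a thin strip. Let $s=\eta$ if $\rho=2$, and $s=\xi$ if $\rho=\frac12$. Put $h_0=\sqrt2K\kappa(Ks)$, with $\kappa$ from Lemma \ref{l:pulse}. Let $A^0$ be the solution of $\cE_{h_0}A^0=0$ that equals $\psi(\phi_1)e_1$ for $s\le-1/K$.

Write $\psi(\phi)=\int\hat\psi(\omega)e^{i\omega\phi}d\omega$. Let $(s',d_1,d_2)=(2\xi,-1,-4)$ if $\rho=2$, and $(s',d_1,d_2)=(-\eta,2,\frac12)$ if $\rho=\frac12$. Then $\phi_1=s'+d_1s$ and $\rho\phi_2=s'+d_2s$. Substitution gives
\[
A^0=\int\hat\psi(\omega)e^{i\omega s'}(V_1,\sqrt\rho\,V_2)\,d\omega,\qquad\partial_sV=i\omega\diag(d_1,d_2)V-iK\kappa(Ks)\sigma_1V,
\]
with $V=e^{i\omega d_1s}e_1$ for $s\le-1/K$. Separating the trace of $\diag(d_1,d_2)$, we find
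\[
V|_{s=1/K}=e^{i\omega d_2/K}\,U\Big(\frac{(d_2-d_1)\omega}{2K}\Big)e_1.
\]
Since $|V|=1$ and $\hat\psi$ decays rapidly, $|\nabla^lA^0|\le CK^l$ for $l\le2$, and
\begin{equation}\label{e:out}
A^0=\pm i\sqrt\rho\,\psi(\rho\phi_2)e_2+O(K^{-\nu})\qquad\text{for }s\ge1/K.
\end{equation}
By finite speed of propagation, the support of $A^0$ in the strip $|s|\le1/K$ lies in $\{|\xi|,|\eta|\le2\}$, where $|\phi_k|\le6$. On each side of the strip, $A^0_k$ is a function of $\phi_k$. Hence $A^0$ is supported in $\Sigma$.

Step 2. We replace $h_0$ by a coupling $h=f(\eta)e^{i\Theta(\xi)}$, with real $f\in C_c^\infty(-3,3)$ and $\Theta\in C_c^\infty(-14,14)$. If $\rho=2$, take $f=h_0$, $\Theta=0$ and $A^1=0$.

If $\rho=\frac12$, put $\Lambda=2\max|h_0|\le CK$, $c(\xi)=h_0(\xi)/\Lambda$ and $\mu=K^{\nu+2}$. Let $f=\Lambda\vartheta(\eta)$, where $\vartheta\in C_c^\infty(-3,3)$ equals $1$ on $[-2,2]$. Let $\Theta$ be $\mu\xi+2\arg(1+ce^{-i\mu\xi})$ times a fixed cutoff in $C_c^\infty(-14,14)$ equal to $1$ on $[-12,12]$. For $|\xi|\le12$,
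\[
e^{i\Theta}=\frac{e^{i\mu\xi}+c}{1+ce^{i\mu\xi}}=c+(1-c^2)\sum_{l\ge1}(-c)^{l-1}e^{il\mu\xi}.
\]
Since $|c|\le\frac12$ and $\|c'\|_{L^1}\le C$, an integration by parts shows that
\[
W(\xi):=\int_0^\xi(\Lambda e^{i\Theta}-h_0)\,d\xi'=O(K/\mu)\qquad\text{for }|\xi|\le12.
\]
On the support of $A^0$ we have $h_0=\vartheta h_0$, and so $h-h_0=\vartheta W'$. There, $\vartheta\ne0$ implies $|t|<8$ and $|\xi|\le12$, by \eqref{e:Sigma}. Put
\[
A^1=-i\vartheta\,\big(WA^0_2,\ \tfrac12\overline WA^0_1\big).
\]
In $\cE_h(A^0+A^1)$ the terms containing $W'$ cancel. What remains is $O(K|W|)=O(K^{-\nu})$.

In both cases, $h$ and $A^1$ vanish on $\Sigma\cap\{|t|\ge8\}$. Let $A$ be obtained from $A^0+A^1$ by cutting off the remainder in \eqref{e:out} smoothly between $t=8$ and $t=9$. Then $|\cE_hA|\le CK^{-\nu}$, and $A$ equals the envelopes in \eqref{e:inout} for $|t|\ge9$. Moreover $|f|\le CK$, and the $C^2$ norms of $f,\Theta,A$ are at most $K^{C_1}$, where $C_1$ depends only on $\nu$.

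Step 3. Write $F_l=e^{iN(2\xi+l\eta)}$, $a_1=e^{i\Theta}A_1$ and $a_2=e^{2i\Theta}A_2$. Define
\[
z_1=N^{-1}\Theta'(\xi),\qquad z_2=N^{-1}f(\eta)\cos(3N\eta),\qquad w^0=a_1F_{-1}e_1+a_2F_{-4}e_2.
\]
We have $\cL=\cL_0+z_2B\partial_\xi+z_1B\partial_\eta$, where $\cL_0$ has constant coefficients. Up to an error $O(K^{C_2}/N)$,
\begin{align*}
\cL w^0={}&(\partial_\xi+2\partial_\eta)a_1\,F_{-1}e_1+(2\partial_\xi+\partial_\eta)a_2\,F_{-4}e_2\\
&+i\big[fa_1(F_2+F_{-4})+fa_2(F_{-1}+F_{-7})-\Theta'(a_1F_{-1}+4a_2F_{-4})\big](e_1+e_2).
\end{align*}
The coefficients of $F_{-1}e_1$ and $F_{-4}e_2$ are $e^{i\Theta}(\cE_hA)_1$ and $e^{2i\Theta}(\cE_hA)_2$. Both are $O(K^{-\nu})$.

Each other term has the form $gF_le_k$, where $\cL_0(F_le_k)=iNdF_le_k$ with $d\ne0$. Indeed, $d=2+2l$ for $k=1$ and $d=4+l$ for $k=2$. Subtract $gF_le_k/(iNd)$ from $w^0$ for each of these terms, and call the result $w$. Then
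\[
|\cL w|\le CK^{-\nu}+K^{C_3}/N,
\]
where $C_2$ and $C_3$ depend only on $\nu$. Every $g$ is a combination of $fa_k$ and $\Theta'a_k$. By \eqref{e:Sigma}, $f$ and $\Theta$ vanish on $\Sigma\cap\{|t|\ge24\}$. So \eqref{e:inout} holds, and $\cL w$ is supported in the bounded set $\Sigma\cap\{|t|\le24\}$. All bounds in \eqref{e:step} follow once $N\ge K^C$ with $C$ large.
\end{proof}

\section{Limits of exact boundary controllability}\label{s:control}

\subsection{One-sided control---proof of Theorem \ref{t:one}}
Take $b_1,b_2$ from \eqref{e:b}. Fix $r_0,t_0$ as in Proposition \ref{p:uniq}, with $r_0$ so small that (H1)--(H6) and \eqref{e:rank} hold on $B_{r_0}(0)$. Let $r\in(0,r_0)$ be the largest value of the step function $|u^*(t,0+)|$ on $(t_0,t_0+3)$. For integers $N>t_0+3$ set
\[
u^N(x)=u^*(N,4Nx/L),\qquad0<x<L.
\]
By Lemma \ref{l:exact}, $u^N$ has size $O(1/N)$ and has $O(N)$ jumps. This gives \eqref{e:target}. The change of variables
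\begin{equation}\label{e:scale}
(t,x)\mapsto\big(N+4N(t-T)/L,\ 4Nx/L\big)
\end{equation}
preserves \eqref{e:A} and \eqref{e:wall}. We work in the new variables.

\begin{proof}[Proof of (a)]
If $T\ge L/4$, the image of $\D$ contains $\Delta$. By Proposition \ref{p:uniq}, a BV solution with final state $u^N$ that satisfies \eqref{e:wall} equals $u^*$ on $\Delta$. Its trace at $x=0$ then has norm $r$ on a time interval, which contradicts \eqref{e:wall}. A solution with initial state $0$ can be extended by $0$ to earlier times, so in that case $T$ is arbitrary.
\end{proof}

\begin{proof}[Proof of (b)]
Take $v_k=0$ and treat each medium separately. Put $\ell=4N/k$. The final state occupies the segment $\tau=3N$, $N<y<N+\ell$. Let $Z=Z^*$ for $N<y<N+\ell$, and $Z=1$ for $y<N$. Formula \eqref{e:block} defines $(p^*,q^*)$ for all $\tau$. On the line $y=N$ prescribe
\[
(p,q)=(p^*,q^*)\,\mathbf 1_{\{|\tau-3N|<\ell\}},
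\]
and solve \eqref{e:ac} in both $y$-directions, layer by layer.

By finite speed of propagation, the solution equals $u^*$ on the final segment, and it vanishes where $y<N$ and $|\tau-3N|>\ell+N-y$. The latter region contains all points with $t=N-s$, $s\ge4N$ and $0<x<4N$, since there $N-s<y<N$ and $3s>\ell+s$. By \eqref{e:scale}, the solution starts from rest whenever $T\ge L$.

Crossing an interface multiplies $\sup_\tau\max(|\alpha|,|\beta|)$ by at most $1+C/N$, and there are $O(N)$ interfaces. So the solution is $O(1/N)$. Its jumps lie on the lines described in Lemma \ref{l:exact}, so each time slice has $O(N)$ of them. Enlarging $M$ completes the proof.
\end{proof}

\subsection{Fewer controls---proof of Corollary \ref{c:less}}
Reflect the preceding example by $x\mapsto L-x$, and add the equation $\pt v_3-5\px v_3=0$. The new system is strictly hyperbolic, with $m=5$ and $\bar m=4$. At $x=0$ use the map $b_2$ of \eqref{e:b}. At $x=L$ use $(b_1,v_3)$, with the first four components prescribed and the last one controlled.

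We saw that $Db_1$ is invertible both on the negative and on the positive eigenspaces. This gives (H6) and the rank condition of \cite[Theorem 1.4]{LY}. Theorem \ref{t:one}(a) now applies to the final states $(u^N(L-\cdot),0)$.\qed

\subsection{Two-sided control for $\gamma>1$---proof of Theorem \ref{t:two}(a)}
Hypotheses (H1)--(H5) were checked in Section \ref{s:prelim}. Part (a) follows from a local statement.

\begin{lemma}\label{l:local}
Let $\gamma>1$, $\delta>0$, and let $I\subset(0,L)$ be an open interval. There is $\bar u$, supported in $I$, with $\|\bar u\|_{LL^\gamma}\le\delta$, such that for $T\ge|I|$ no bounded weak solution of \eqref{e:B} on $\D$ has an initial state equal to $\bar u$ on $I$.
\end{lemma}

Indeed, add up such functions over an infinite sequence of disjoint intervals. The sum has norm at most $2\delta$, because each difference $\bar u(x)-\bar u(x')$ involves at most two terms. The lengths of the intervals tend to zero, so the sum is not an initial state for any $T>0$. The assertion on final states follows because $(t,x)\mapsto(T-t,L-x)$ preserves weak solutions.

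\begin{proof}[Proof of Lemma \ref{l:local}]
Step 1. Fix $0<\varepsilon<(\gamma-1)/2$ and an integer $\nu\ge2/\varepsilon$. Let $J$ be a large integer. Put $\ell_J=J^{-1-\varepsilon}$, and for $j\ge J$ set
\[
\ell_{j+1}=\ell_j/2\quad\text{if }\ell_j\ge j^{-1-\varepsilon},\qquad\ell_{j+1}=2\ell_j\quad\text{otherwise}.
\]
By induction, $\frac12\le j^{1+\varepsilon}\ell_j\le4$. Let $I_j$, $j\ge J$, be consecutive time intervals starting at $0$, with lengths $200\ell_j$ and midpoints $t_j$. They fill $[0,t^*)$, where $t^*=O(J^{-\varepsilon})$.

Let $X(t)$ start at the midpoint of $I$ with slope $1/3$, and let its slope change sign at each $t_j$. Denote by $(\xi_j,\eta_j)$ the coordinates of $(t_j,X(t_j))$. They increase to limits $\xi^*,\eta^*$. For large $J$ we have $t^*<|I|$, and the closed base of the triangle
\[
\mathcal C=\{t>0,\ \xi<\xi^*,\ \eta<\eta^*\}
\]
lies in $I$.

Step 2. For each $j\ge J$ apply Proposition \ref{p:step} with
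\[
K=j^\varepsilon,\qquad N=2^j\ell_j,\qquad\rho=\ell_j/\ell_{j+1}.
\]
This is allowed when $J$ is large. If $j-J$ is odd, apply to the result the symmetry
\[
(x,z_1,z_2,w)\mapsto(-x,z_2,z_1,\sigma_1\bar w)
\]
of the equation $\cL w=0$. Then dilate $(t,x)$ by $\ell_j$, multiply $w$ by $\ell_j^{-1/2}$, and move the origin to $(t_j,X(t_j))$. Call the result $z^{(j)},w^{(j)}$. These operations preserve the integral in \eqref{e:step}.

By \eqref{e:inout}, near the common endpoint of $I_{j-1}$ and $I_j$, both $w^{(j-1)}$ and $w^{(j)}$ equal
\begin{equation}\label{e:packet}
\ell_j^{-1/2}\,\psi\big(3(x-X(t))/\ell_j\big)\,e^{-3i\,2^j(x-X(t))}\,e_k
\end{equation}
up to constant factors of modulus one, with the same $k$. After adjusting these factors, the formula $\tilde w=w^{(j)}$ for $t\in I_j$ defines a smooth function for $0\le t<t^*$.

Put $z_k=\sum_jz_k^{(j)}$. The terms are supported in $|\xi-\xi_j|<14\ell_j$ for $k=1$, and in $|\eta-\eta_j|<14\ell_j$ for $k=2$. For each $k$ these intervals are disjoint.

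We check that $z^{(j)}$ does not meet the packet during $I_l$ for $l\ne j$. Let $t\in I_l$ and $d=\max(\ell_j,\ell_l/2)$. Then $|t-t_j|\ge100d$. The support of $\tilde w(t,\cdot)$ lies in $|x-X(t)|\le18\ell_l$, by the definition of $\Sigma$ and \eqref{e:inout}. On this support,
\[
|\xi-\xi_j|,\ |\eta-\eta_j|\ \ge\ \tfrac{200}3d-36d\ >\ 14\ell_j,
\]
and both differences have the sign of $t-t_j$. It follows that $\tilde w$ is supported in $\{\xi<\xi^*,\eta<\eta^*\}$, and that with the full coefficients $z_1,z_2$,
\begin{equation}\label{e:res}
\int_0^{t^*}\|\cL\tilde w(t,\cdot)\|_{L^2}\,dt\le C\sum_{j\ge J}j^{-2}\le C/J.
\end{equation}

Step 3. By \eqref{e:step}, $|z_k^{(j)}|\le2^{-j/3}$ and $|(z_k^{(j)})'|\le Cj^{1+2\varepsilon}$. Use the second bound for $|x-x'|\le2^{-j/6}$, and the first otherwise. This gives
\[
\|z_k^{(j)}\|_{LL^\gamma}\le Cj^{1+2\varepsilon-\gamma}+C2^{-j/6}.
\]
The supports are disjoint, so $\|z_k\|_{LL^\gamma}\to0$ as $J\to\infty$. We take
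\[
\bar u(x)=\big(z_1(-x),\ z_2(x),\ \varepsilon_0\operatorname{Re}\tilde w(0,x)\big).
\]
This function is supported in the closed base of $\mathcal C$. Its norm is at most $\delta$ if $J$ is large and then $\varepsilon_0>0$ is small.

Step 4. Suppose that a bounded weak solution has this initial state on $I$. Its first two components solve transport equations, so in $\mathcal C$ they equal $z_1(\xi)$ and $z_2(\eta)$. These functions are smooth in $\mathcal C$. Its component $w$ then solves $\cL w=0$ in $\mathcal C$.

By Friedrichs' lemma, \eqref{e:energy} holds for $w-\varepsilon_0\operatorname{Re}\tilde w$, which vanishes initially. We integrate it over slightly smaller triangles of the same shape. The lateral terms have the favorable sign because $P,Q\ge\frac12I$. By \eqref{e:res}, on the section $\mathcal C_t$ we obtain
\[
\|w(t,\cdot)-\varepsilon_0\operatorname{Re}\tilde w(t,\cdot)\|_{L^2(\mathcal C_t)}\le C\varepsilon_0/J\qquad\text{for a.e. }t<t^*,
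\]
with $C$ independent of $J$ and $\varepsilon_0$.

At times when $\tilde w$ has the form \eqref{e:packet}, its support has length less than $\ell_j$. At these times $\|\operatorname{Re}\tilde w\|_{L^2}\to\|\psi\|_{L^2}/\sqrt6$ as $j\to\infty$, since $2^j\ell_j\to\infty$. If $J$ was chosen large enough, we conclude that
\[
\ell_j^{1/2}\|w\|_\infty\ge\tfrac14\varepsilon_0\|\psi\|_{L^2}\qquad\text{for all large }j.
\]
This is impossible, since $\ell_j\to0$.
\end{proof}

\subsection{Two-sided control for $\gamma\le1$---proof of Theorem \ref{t:two}(b)}
It is enough to treat $\gamma=1$. We combine the construction of Li and Rao \cite{Li} with the usual smoothing of log-Lipschitz coefficients (see \cite{CL}). Constants now depend on $T$ and $L$.

Step 1. The two states prescribe $z_1$ on $[-L,0]\cup[T-L,T]$ and $z_2$ on $[0,L]\cup[T,T+L]$. Extend these functions to $\R$, affinely in the gaps and by constants outside. Extend the initial and final values of $w$ by constants. All four functions have $LL^1$ norm at most $C\delta$.

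Mollify them at scale $2^{-j}$, $j\ge1$. The derivatives are then $O(\delta j)$, and consecutive mollifications differ by $O(\delta j2^{-j})$. Let $\cL^j$ be the operator with the mollified coefficients.

Consider the Cauchy problem for $\cL^jw=g$ on a strip of width at most $2T$, with data $w_0$ on a line $t=\text{const}$ or $x=\text{const}$. In both cases the system is strictly hyperbolic. After diagonalization its zero-order coefficients are $O(\delta j)$, and the same is true of the once differentiated system. Integration along characteristics and Gronwall's inequality give
\begin{equation}\label{e:lin}
\begin{aligned}
\|w\|_\infty&\le C2^{C\delta j}(\|w_0\|_\infty+\|g\|_\infty),\\
\|w\|_{C^1}&\le C2^{C\delta j}\|w_0\|_{C^1}\qquad\text{if }g=0.
\end{aligned}
\end{equation}

Step 2. Fix $3L<T_1<T$ and $\vartheta\in C_c^\infty(-T/2,T/2)$ equal to $1$ on $[-T_1/2,T_1/2]$. Let $w_f^j$ solve $\cL^jw=0$ for $|t|\le T$ with the mollified initial value. Let $w_b^j$ solve it for $|t-T|\le T$ with the mollified final value. Finally, let $w^j$ solve it for $0\le x\le L$, $t\in\R$, with
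\[
x=L/2:\qquad w^j=\vartheta(t)\,w_f^j(t,L/2)+\vartheta(t-T)\,w_b^j(t,L/2).
\]
For small $\delta$ the speeds of $\cL^j$ exceed $L/T_1$ in absolute value. Uniqueness in the $x$-direction then gives $w^j=w_f^j$ at $t=0$ and $w^j=w_b^j$ at $t=T$, for $0\le x\le L$.

Step 3. By \eqref{e:lin}, the functions $w_f^j,w_b^j,w^j$ have $C^1$ norm at most $C\delta j2^{C\delta j}$. We have
\[
\cL^{j+1}(w^{j+1}-w^j)=(\cL^j-\cL^{j+1})w^j,
\]
and the same identity holds for $w_f^j$ and $w_b^j$. Apply \eqref{e:lin} first to the differences of the latter two sequences, and then to $w^{j+1}-w^j$. The result is
\[
\|w^{j+1}-w^j\|_\infty\le C\delta j^2\,2^{(C\delta-1)j}.
\]
For small $\delta$ this is summable. So $w^j$ converges uniformly, and its limit is $O(\delta)$.

Together with the mollified $z_1$ and $z_2$, each $w^j$ is a smooth solution of \eqref{e:B}. The uniform limit is therefore a continuous weak solution that conserves the entropy and joins $\bar u$ to $u_1$. Its boundary values define the controls in \eqref{e:bc}.\qed

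\end{document}
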